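# Sharp Limits on the Equivalence of the Falling Factorial and Truncated Power Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The falling factorial basis was introduced as a fast substitute for the truncated power basis, on the grounds that the two are close when the gaps between input points are small. We determine how far this equivalence extends, and show that beyond its range it is the truncated power basis that fails. For each degree $k\ge2$, the worst-case risk of the locally adaptive regression spline with knots at the inputs, over inputs with maximum gap $\delta$, is of exact order
$$n^{-(2k+2)/(2k+3)}+\delta^{k/(k+2)}\,n^{-(k+1)/(k+2)}.$$
We also find its exact rate for random inputs whose support has one hole. This rate is slower than that of a linear smoother, even under oracle tuning, while trend filtering keeps its usual rate. Lastly, the truncated power form of the higher order Kolmogorov-Smirnov statistic detects every difference between two distributions if and only if $k\le2$. The falling factorial form does so for all $k$.

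## 1 Introduction

Placing the knots of a spline at the data points is a standard way to make a variational problem finite-dimensional. For total variation penalties it gives the restricted locally adaptive regression spline of Mammen and van de Geer (1997), a lasso problem in the truncated power basis. Tibshirani (2014) and Wang, Smola and Tibshirani (2014, hereafter WST) showed that replacing this basis by the falling factorial basis gives trend filtering. WST bounded the entrywise difference between the two basis matrices by $k^2\delta$, where $\delta$ is the largest gap between inputs. They deduced that the two estimators agree at the minimax rate when $\delta=O(\log n/n)$, and they used the same bound to compare two versions of a higher order Kolmogorov-Smirnov (KS) test.

In that work the spline is the benchmark and the falling factorial basis is its approximation. We ask what happens when the gaps are not small. Our findings are these.

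- We find the worst-case risk of the spline estimator, up to constants, for every value of the maximum gap. The estimator attains the minimax rate, and agrees with trend filtering at that rate, exactly when the gap is allowed to be no larger than a constant times
$$\delta_n=n^{-(k+1)/(k(2k+3))}.$$
- With no condition on the gaps, its worst-case rate is $n^{-(k+1)/(k+2)}$. For cubic splines this is $n^{-4/5}$, against $n^{-8/9}$ for trend filtering.
- A loss occurs in very ordinary problems. If the inputs are uniform on two disjoint intervals and the true function is $x^4/4$, the cubic spline estimator has error of order $n^{-40/47}$ at its best tuning parameter.
- For each $k\ge3$ we give two explicit distributions, with no common support point except zero, that the truncated power KS test cannot distinguish.

We first fix notation. Let $0\le x_1<\dots<x_n\le1$, with maximum gap $\max_i(x_i-x_{i-1})$, where $x_0=0$. Write $\phi_t(x)=(x-t)_+^k$, and let $\mathcal P$ be the polynomials of degree at most $k$. As in WST, the knot set $T$ consists of all inputs except the first $\lfloor k/2\rfloor+1$ and the last $\lceil k/2\rceil$. The truncated power basis spans
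$$\mathcal G=\mathcal P+\operatorname{span}\{\phi_t:t\in T\}.$$
The falling factorial basis consists of $h_j(x)=\prod_{\ell<j}(x-x_\ell)$ for $j\le k+1$, and
$$h_{k+1+j}(x)=\prod_{\ell=1}^k(x-x_{j+\ell})\cdot1\{x\ge x_{j+k}\},\qquad j=1,\dots,n-k-1 .$$

We identify a function with its vector of values at the inputs when taking inner products, so $\|f\|^2=\sum_if(x_i)^2$. Each $\beta\in\mathbb R^n$ has a unique expansion $\sum_j\alpha_jh_j$, and we set $J_H(\beta)=\sum_{j\ge k+2}|\alpha_j|$. For functions on $[0,1]$, put
$$J(f)=\mathrm{TV}(f^{(k)})/k!,\qquad \mathcal F=\{f:J(f)\le1\}.$$
Any $f$ with $J(f)<\infty$ can be written as
$$f=p+\int\phi_t\,d\pi(t),\qquad p\in\mathcal P,\tag{1.1}$$
where $\pi$ is a signed measure of total variation $J(f)$. On $\mathcal G$, therefore, $J$ is the $\ell_1$ norm of the coefficients of the $\phi_t$.

The two estimators coincide for $k\le1$ (Tibshirani, 2014), so we take $k\ge2$ except in Section 5. The letters $c,C$ denote positive constants that depend only on $k$ unless stated otherwise.

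Section 2 develops the approximation theory, and Section 3 relates it to earlier work on knot placement. Section 4 treats regression, Section 5 treats the KS test, and Section 6 concludes. All proofs are in the appendices.

## 2 Basic properties

### 2.1 Splines that are small at their knots

By duality, approximation from $\mathcal G$ is governed by how large a spline can be between its knots when it is small at them. Our main tool bounds this with no condition on the ratios between gaps.

**Lemma 1.** *Let the inputs have maximum gap at most $\delta$, let $\nu\in\mathbb R^n$ be orthogonal to $\mathcal P$, and put $F(t)=\sum_i\nu_i\phi_t(x_i)$. Then*
$$\sup_tF(t)^2\le C\Big(\max_iF(x_i)^2+\delta^k\sum_i|\nu_i|\,|F(x_i)|\Big).$$

For odd $k$, the proof starts from the classical first integral relation for splines (Ahlberg et al., 1967). For even $k$ that relation carries no information, and we insert a monotone weight, a device borrowed from Kato's (1983) smoothing estimate for the Korteweg-de Vries equation.

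### 2.2 Approximation under a total variation budget

Lemma 1 yields a tradeoff between the error of a spline and its penalty.

**Lemma 2.** *Let the inputs have maximum gap at most $\delta$. For every $f\in\mathcal F$ and $M\ge1$ there is $g\in\mathcal G$ with*
$$J(g)\le CM,\qquad\|f-g\|^2\le C\delta^{2k}\,(n/M^2+1).$$

The leading term cannot be improved.

**Lemma 3.** *Let $n\ge C$, $3/n\le\delta\le1$ and $M\ge1$. There are inputs with maximum gap at most $\delta$, and an infinitely differentiable $f_0\in\mathcal F$ depending only on $k$ and $\delta$, such that*
$$\|f_0-g\|^2\ge c\,\delta^{2k}\,n/M^2\qquad\text{for all }g\in\mathcal G\text{ with }J(g)\le M.$$
*On $[1/2,1]$ these inputs are evenly spaced, with spacing at most $3/n$.*

The construction puts $k$ tight clusters inside one window of length $\delta/2$. The data in a cluster determine both a value and a slope. Under the budget, however, the knots in a cluster act like a single knot, which supplies only one free parameter.

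### 2.3 The falling factorial basis

The falling factorial basis faces no such tradeoff. The next lemma is classical in substance, and part (b) uses the extension argument of de Boor (1975a).

**Lemma 4.** *For $k\ge1$ and arbitrary inputs:*

*(a) $J_H(f)\le J(f)$ for every $f$;*

*(b) every $\beta\in\mathbb R^n$ is interpolated by a function $f$ with $J(f)\le CJ_H(\beta)$.*

## 3 Why not just add more knots?

One can. Mammen and van de Geer (1997) showed that the estimator with unrestricted knots attains the minimax rate. They also showed that knots with maximum spacing $\delta$ approximate $\mathcal F$ to within $C\delta^k$ at bounded penalty; see also Sadhanala and Tibshirani (2019) and Tibshirani (2022). Adding a grid of spacing $\delta_n$ to $T$ thus removes the problems studied here. Our subject is the estimator whose knots are the inputs, since this is the one that the trend filtering literature uses as its benchmark.

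The error bound $C\delta^k$ already shows that $\delta=O(\delta_n)$ suffices for this estimator to be minimax, so that direction is not new. The bound says nothing about necessity, and for gaps of constant size it does not even give consistency.

It is also well known that spline interpolation at the knots can be unstable on irregular meshes (de Boor, 1975b, 1976). This is the closest antecedent of Lemma 3. It does not determine a statistical rate, because a penalized estimator need not interpolate and can trade error against penalty. Lemmas 2 and 3 give the exact terms of that trade. We know of no earlier lower bound that separates the spline estimator from trend filtering.

## 4 Regression for arbitrary inputs

Let $y_i=f_0(x_i)+\epsilon_i$, with $f_0\in\mathcal F$ and independent standard normal errors. The spline and trend filtering estimates are
$$\hat f^G_\lambda=\operatorname*{argmin}_{g\in\mathcal G}\ \tfrac12\|y-g\|^2+\lambda J(g),\qquad
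\hat f^H_\lambda=\operatorname*{argmin}_{\beta\in\mathbb R^n}\ \tfrac12\|y-\beta\|^2+\lambda J_H(\beta).$$
For $N\ge1$, which plays the role of an effective dimension, define
$$\lambda_N=\sqrt n\,N^{-k-1/2},\qquad M_N=N/\lambda_N.\tag{4.1}$$

As a baseline, Lemma 4 and the standard entropy argument give, for arbitrary inputs and $\lambda^*=n^{1/(2k+3)}$,
$$\mathbb E\,\tfrac1n\|\hat f^H_{\lambda^*}-f_0\|^2\le Cn^{-(2k+2)/(2k+3)}.\tag{4.2}$$
We prove this in Appendix A.5 for completeness and claim no novelty for it. The right side is the minimax rate over $\mathcal F$ for evenly spaced inputs (Donoho and Johnstone, 1998; Tibshirani, 2014).

### 4.1 Fixed input points

Our main result is the following.

**Theorem 1.** *Let $0<\delta\le1$ and $N=\max\{n^{1/(2k+3)},\,(n\delta^k)^{1/(k+2)}\}$.*

*(a) For all inputs with maximum gap at most $\delta$ and all $f_0\in\mathcal F$,*
$$\mathbb E\,\tfrac1n\|\hat f^G_{\lambda_N}-f_0\|^2\le CN/n.$$

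*(b) If $n\ge C$ and $\delta\ge\delta_n$, there are inputs with maximum gap at most $\delta$, and an infinitely differentiable $f_0\in\mathcal F$, such that with probability at least $1-2e^{-cN}$,*
$$\inf_{\lambda\ge0}\ \tfrac1n\|\hat f^G_\lambda-f_0\|^2\ge cN/n.$$

*Remark 1.* The two terms defining $N$ are equal at $\delta=\delta_n$. For $1/n\le\delta\le\delta_n$, the minimax lower bound for evenly spaced inputs matches part (a). Hence, for large $n$ and all $\delta\in[1/n,1]$,
$$\sup_{\text{gap}\le\delta}\ \inf_\lambda\ \sup_{f_0\in\mathcal F}\ \mathbb E\,\tfrac1n\|\hat f^G_\lambda-f_0\|^2\ \asymp\ n^{-\frac{2k+2}{2k+3}}+\delta^{\frac k{k+2}}\,n^{-\frac{k+1}{k+2}}.$$

*Remark 2.* The infimum in part (b) is inside the probability. The bound therefore covers cross-validation, and even a choice of $\lambda$ made with knowledge of $f_0$. The proofs are unchanged if every input is allowed to be a knot.

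The theorem gives the exact range of the comparison between the two estimators, which WST (Remark 2) made for gaps of order $\log n/n$.

**Corollary 1.** *If $\delta=O(\delta_n)$, then*
$$\mathbb E\,\tfrac1n\|\hat f^G_{\lambda^*}-\hat f^H_{\lambda^*}\|^2=O\big(n^{-(2k+2)/(2k+3)}\big),$$
*uniformly over $f_0\in\mathcal F$ and inputs with maximum gap at most $\delta$. If $\delta/\delta_n\to\infty$, there are such inputs and functions for which*
$$n^{(2k+2)/(2k+3)}\,\inf_{\lambda\ge0}\tfrac1n\|\hat f^G_\lambda-\hat f^H_{\lambda^*}\|^2\to\infty\quad\text{in probability}.$$

### 4.2 Random input points

The inputs in Theorem 1(b) are built for the purpose. A polynomial loss also occurs for i.i.d. inputs from a fixed distribution, once its support has a hole. Put $m=\lceil k/2\rceil$, $d=\lfloor k/2\rfloor$, and
$$\gamma_k=\frac{(2k+2)(2m+1)}{(2k+2)(2m+1)+2k+1}.$$

**Theorem 2.** *Let $0<a<b<1$. Let the inputs be sorted i.i.d. draws, independent of the errors, from a density that vanishes on $(a,b)$ and lies between two positive constants on $[0,a]\cup[b,1]$. Fix $f_0\in\mathcal F$ and let $N=n^{1-\gamma_k}$. With probability tending to one,*
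$$\tfrac1n\|\hat f^G_{\lambda_N}-f_0\|^2\le Cn^{-\gamma_k}.$$
*If, in addition,*
$$\int_a^b(t-a)^d(b-t)^d\,df_0^{(k)}(t)\ne0,\tag{4.3}$$
*then with probability tending to one,*
$$\inf_{\lambda\ge0}\ \tfrac1n\|\hat f^G_\lambda-f_0\|^2\ge cn^{-\gamma_k}.$$
*Here $c,C$ may depend on the density, and $c$ also on $f_0$.*

Condition (4.3) excludes only a hyperplane. It holds, for example, when $f_0^{(k+1)}>0$ on $(a,b)$. The loss is measured at the inputs alone, so the slow rate is not an extrapolation error inside the hole.

*Remark 3.* The rate $n^{-\gamma_k}$ is slower than that of a simple linear smoother. For any inputs, cut $[0,1]$ into at most $2B$ bins, each with length at most $1/B$ and at most $\lceil n/B\rceil$ inputs. Fit a polynomial of degree $k$ by least squares in each bin. The risk over $\mathcal F$ is at most $C(B^{-2k-1}+B/n)$, which is of order $n^{-(2k+1)/(2k+2)}$ at the best $B$. Since $2m+1\le2k-1$, we have $\gamma_k<(2k+1)/(2k+2)$.

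The table lists the exponents $\gamma$ in the rates $n^{-\gamma}$.

| $k$ | Trend filtering, any inputs | Linear smoother, any inputs | Spline, one hole | Spline, worst inputs |
|---|---|---|---|---|
| 2 | 6/7 | 5/6 | 18/23 | 3/4 |
| 3 | 8/9 | 7/8 | 40/47 | 4/5 |
| 4 | 10/11 | 9/10 | 50/59 | 5/6 |
| 5 | 12/13 | 11/12 | 84/95 | 6/7 |

## 5 The higher order Kolmogorov-Smirnov test

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent samples on $\mathbb R$, and write
$$\hat\nu(f)=\frac1n\sum_i\big(f(X_i)-f(Y_i)\big).$$
Form $T$ and the functions $h_j$ from the pooled sample $z_1\le\dots\le z_{2n}$, listing tied values with multiplicity. The two statistics of WST are
$$\mathrm{KS}_G=\max_{t\in T}|\hat\nu(\phi_t)|,\qquad \mathrm{KS}_H=\max_{j\ge k+2}|\hat\nu(h_j)|.$$

Sadhanala et al. (2019) instead take a supremum over a continuum of knots, and show that the resulting statistic defines a metric. They also recommend restricting the knots to the sample as a simple approximation, with an error bound proportional to the maximum gap. The next result shows that this restriction can destroy consistency.

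For $k\ge3$ there is a number $\rho\in(0,1)$ with
$$\sum_{j\ge1}j^k(-\rho)^j=0.\tag{5.1}$$
Let $R(i)=(1-\rho)\rho^i$, $i=0,1,\dots$, be the geometric distribution. Let $P^*$ put mass $2R(i)$ on each even $i\ge2$, and let $Q^*$ put mass $2R(i)$ on each odd $i$. Both put their remaining mass at zero.

**Theorem 3.** *(a) Let $k\ge1$, and let $P\ne Q$ have finite $k$th absolute moments. Then $\liminf_n\mathrm{KS}_H>0$ almost surely. If $k\le2$, the same is true of $\mathrm{KS}_G$.*

*(b) Let $k\ge3$. Then $\sqrt n\,\mathrm{KS}_G$ has the same limiting distribution under the alternative $(P^*,Q^*)$ as under the null $(R,R)$. In contrast, $\sqrt n\,\mathrm{KS}_H$ tends to infinity under this alternative and is bounded in probability under this null.*

For $k=3$ we have $\rho=2-\sqrt3$. A draw from $P^*$ is never odd, while a draw from $Q^*$ is odd with probability $1-1/\sqrt3\approx0.42$. Even so, the limiting power of the $\mathrm{KS}_G$ test equals its limiting size under $(R,R)$.

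Part (b) applies equally to the sample-knot approximation of Sadhanala et al. (2019), but not to their exact statistic. The example is a statistical use of the cardinal splines that vanish at all their knots (Schoenberg, 1973).

Ties are inessential. Adding independent uniform noise on $[0,1/n]$ moves each order statistic by at most $1/n$. Since $z_{2n}=O_{\mathbb P}(\log n)$ in part (b), this changes both statistics by $o_{\mathbb P}(n^{-1/2})$.

## 6 Discussion

None of these results conflicts with the theorems of WST, which concern small gaps. They show that the comparison with the truncated power basis cannot be extended past gaps of order $\delta_n$. They also show that on irregular inputs the falling factorial basis is better on statistical grounds, in addition to being fast. We have determined the risk of the spline estimator in the worst case and for one natural family of input distributions. A formula valid for each individual set of inputs remains open.

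---

## Appendix A. Proofs and technical details

### A.1 Proof of Lemma 1 (splines that are small at their knots)

Put
$$\mu=\max_i|F(x_i)|,\qquad\Sigma=\sum_i|\nu_i||F(x_i)|,\qquad q=k+1,\qquad m=\lfloor q/2\rfloor.$$
The function $F$ is a $C^{k-1}$ piecewise polynomial, and $dF^{(k)}$ consists of point masses $(-1)^qk!\,\nu_i$ at the $x_i$. Because $\nu\perp\mathcal P$, $F$ vanishes outside $(x_1,x_n)$.

*Step 1: a sampling inequality.* Every closed interval of length $\delta$ contains a point where $|F|\le\mu$. An interval $K$ of length $2m\delta$ thus contains $m$ such points at mutual distance at least $\delta$.

On $K$, write $F$ as a Taylor polynomial of degree $m-1$ plus a remainder. By Cauchy-Schwarz, for $l<m$ the $l$th derivative of the remainder is at most $C\delta^{m-l-1/2}\|F^{(m)}\|_{L_2(K)}$. Bounding the polynomial by Lagrange interpolation at the $m$ points gives
$$\delta^{2l}\sup_K(F^{(l)})^2\le C\Big(\mu^2+\delta^{2m-1}\int_K(F^{(m)})^2\Big),\qquad l<m.\tag{A.1}$$

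Fix $t_0$, and let $L=A\delta$ with $A\ge1$ to be chosen. Define
$$\sigma(t)=\operatorname{sech}\big((t-t_0)/L\big),\qquad I_l=L^{2l-1}\int\sigma\,(F^{(l)})^2.$$
We have $\int\sigma=\pi L$ and $|\sigma^{(j)}|\le CL^{-j}\sigma$ for $j\le q$. Also, $\sigma$ varies by a factor of at most $e^{2m}$ on any such $K$. Multiply (A.1) by $\int_K\sigma$, and sum over intervals $K$ that tile the line. This gives
$$I_l\le C\big(A^{2l}\mu^2+A^{-2}I_m\big),\qquad l<m,\tag{A.2}$$
with $C$ independent of $A$.

*Step 2: a weighted identity.* As a symmetric polynomial, $u^q+v^q$ has an expansion
$$u^q+v^q=\sum_{l=0}^mc_l\,(uv)^l(u+v)^{q-2l}.$$
Letting $v\to-u$, after dividing by $u+v$ if $q$ is odd, shows that $|c_m|=2$ for even $q$ and $|c_m|=q$ for odd $q$.

Suppose for the moment that $F$ is smooth. Apply the expansion with $u=\partial_s$ and $v=\partial_t$ to $F(s)F(t)$, and set $s=t$. The result is
$$2FF^{(q)}=\sum_{l=0}^mc_l\big[(F^{(l)})^2\big]^{(q-2l)}.$$
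Multiplying by a smooth weight $\omega$ and integrating by parts, we get
$$2\int\omega F\,dF^{(k)}=(-1)^q\sum_{l=0}^mc_l\int\omega^{(q-2l)}(F^{(l)})^2.\tag{A.3}$$
This holds for our $F$ by mollification, since $F$ is continuous with compact support, $F^{(m)}$ is bounded, and $dF^{(k)}$ is a finite measure.

Take $\omega=\sigma$ if $q$ is even, and $\omega(t)=\int_{-\infty}^t\sigma$ if $q$ is odd. In both cases $\omega^{(q-2l)}=\sigma^{(2m-2l)}$ and $|\omega|\le\pi L^{q-2m}$. Isolating the term $l=m$ in (A.3) and multiplying by $L^{2m-1}$ gives
$$I_m\le C\sum_{l<m}I_l+CL^k\Sigma.$$

*Step 3: conclusion.* Insert (A.2), and choose $A$, depending only on $k$, large enough to absorb the terms $A^{-2}I_m$. Then $I_m\le C(\mu^2+\delta^k\Sigma)$. By (A.1) with $l=0$ on an interval containing $t_0$, we have $F(t_0)^2\le C(\mu^2+I_m)$. As $t_0$ was arbitrary, the lemma follows. ∎

### A.2 Proof of Lemma 2 (approximation under a budget)

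Let $w_i=\delta^k/M$ if $x_i\in T$, and $w_i=\delta^k$ for the other $k+1$ inputs. It suffices to show that, for some $C_0$, the vector of values of $f$ lies in
$$\mathcal K=\Big\{p+\sum_{t\in T}\theta_t\phi_t+e:\ p\in\mathcal P,\ \|\theta\|_1\le C_0M,\ |e_i|\le C_0w_i\ \text{for all }i\Big\}\subset\mathbb R^n.$$
This set is closed and convex. By the separation theorem, it is enough to check that every $\nu\perp\mathcal P$ satisfies
$$\langle\nu,f\rangle\le C_0\Big(M\mu_T+\sum_iw_i|\nu_i|\Big),\tag{A.4}$$
where $F$ is as in Lemma 1 and $\mu_T=\max_{t\in T}|F(t)|$.

Let $s=\sum_{x_i\in T}|\nu_i|$ and $s'=\sum_{x_i\notin T}|\nu_i|$. Since $\nu\perp\mathcal P$,
$$F(x_i)=\sum_{j>i}\nu_j(x_j-x_i)^k=-\sum_{j<i}\nu_j(x_j-x_i)^k.$$
Use the first form for inputs to the right of $T$, and the second for inputs to its left. Only inputs outside $T$ then appear, all within $k\delta$ of $x_i$. Hence $|F(x_i)|\le(k\delta)^ks'$ for $x_i\notin T$.

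Lemma 1 and the inequality of arithmetic and geometric means now give
$$\sup|F|\le C\big(\mu_T+\delta^ks'+\sqrt{\mu_T\,\delta^ks}\,\big)\le C\big(M\mu_T+\delta^ks'+\delta^ks/M\big).$$
By (1.1), $\langle\nu,f\rangle=\int F\,d\pi\le\sup|F|$, which proves (A.4). ∎

### A.3 Proof of Lemma 3 (sharpness)

We use a local inequality, which is needed again for Theorem 2.

**Lemma 5.** *Let $I$ be an interval of length $w$ with endpoint $z$. Cut it into $2k+1$ equal cells, and suppose that each contains at least $n_I\ge1$ inputs. Then for any function $e$ with $J(e)<\infty$,*
$$w^l|e^{(l)}(z)|\le C\big(\|e\|/\sqrt{n_I}+w^kJ(e)\big),\qquad l=0,\dots,k-1.$$

*Proof.* On $I$, the function $e$ differs from its one-sided Taylor polynomial of degree $k$ at $z$ by at most $w^kJ(e)$. Each odd-numbered cell contains an input where $|e|\le\|e\|/\sqrt{n_I}$. These $k+1$ inputs are at mutual distance at least $w/(2k+1)$. Lagrange interpolation at them bounds the derivatives of the Taylor polynomial. ∎

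*The inputs.* Let $\ell=\delta/(2k+2)$ and $\eta=c_0/M$, with $c_0\le1/2$ to be chosen. For $j=1,\dots,k$, spread $\lfloor n/(2k)\rfloor$ inputs evenly over $[j\ell,(j+\eta)\ell]$. Spread the remaining inputs, at least $n/2$ of them, evenly over $[\delta/2,1]$. The maximum gap is at most $\max\{\delta/2,3/n\}\le\delta$.

Rescale functions by $\tilde f(u)=\ell^{-k}f(\ell u)$, which preserves $J$. The clusters become $[j,j+\eta]$, and all other inputs are at least $k+1$.

*The function.* Choose a nonzero functional
$$\Lambda(f)=\sum_{j=1}^k\big(a_jf(j)+b_jf'(j)\big)$$
that vanishes on $\mathcal P$ and on $\phi_2,\dots,\phi_{k-1}$. One exists because these are $2k-1$ linear conditions on $2k$ unknowns. Next choose a smooth $\psi$ supported in $(0,k+1)$ with $J(\psi)=1$ and $\Lambda(\psi)=c_1>0$. Both choices depend only on $k$. Set $f_0(x)=\ell^k\psi(x/\ell)$.

*The bound.* The map $t\mapsto\Lambda(\phi_t)$ is Lipschitz on $[1,k]$ and continuous on $\mathbb R$, because $k\ge2$. It vanishes for $t\le1$ and for $t\ge k$, and hence at all of $1,\dots,k$. Thus $|\Lambda(\phi_t)|\le C\eta$ at every rescaled knot $t$. For $g\in\mathcal G$ with $J(g)\le M$, it follows that $|\Lambda(\tilde g)|\le C\eta M$.

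Let $e=\psi-\tilde g$, so that $J(e)\le2M$. Apply Lemma 5 to each cluster, with $n_I\ge cn$ and $l=0,1$. We obtain
$$c_1-C\eta M\le|\Lambda(e)|\le C\Big(\frac{\ell^{-k}\|f_0-g\|}{\eta\sqrt n}+\eta^{k-1}M\Big).$$
Since $\eta^{k-1}M\le\eta M=c_0$, a small enough $c_0$ gives $\|f_0-g\|\ge c\,\ell^k\eta\sqrt n$. ∎

### A.4 Proof of Lemma 4 (the falling factorial basis)

(a) The divided difference of $h_{k+1+j}$ over $x_i,\dots,x_{i+k}$ is $0$ for $i\le j$ and $1$ for $i>j$. The coefficients of $f$ are therefore
$$\alpha_{k+1+j}=f[x_{j+1},\dots,x_{j+k+1}]-f[x_j,\dots,x_{j+k}].$$
By the Hermite-Genocchi formula,
$$\phi_t[x_i,\dots,x_{i+k}]=\mathbb P\Big(\sum_{l=0}^kU_lx_{i+l}>t\Big),$$
where $U$ is uniform on the simplex. This lies in $[0,1]$ and is nondecreasing in $i$. Hence $J_H(\phi_t)\le1$, and (1.1) gives the claim.

(b) By linearity it suffices to interpolate each $h_{k+1+j}$ with $J\le C$. Let $[u,u+s]$ be the longest of the $k+1$ gaps between $x_j$ and $x_{j+k+1}$. Fix a smooth $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function
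$$\chi\big((x-u)/s\big)\prod_{\ell=1}^k(x-x_{j+\ell})$$
agrees with $h_{k+1+j}$ at every input. Its $(k+1)$st derivative is supported in $[u,u+s]$. There each linear factor is at most $(k+1)s$ in absolute value, so this derivative is at most $C/s$. ∎

### A.5 Two lemmas on the effect of noise

The first lemma is a standard oracle inequality, in the manner of Mammen and van de Geer (1997). Its constants do not depend on the inputs, which matters below.

**Lemma 6.** *For any inputs and any $u\ge N\ge1$, with probability at least $1-e^{-u}$, all $g\in\mathcal G$ satisfy*
$$\|\hat f^G_{\lambda_N}-f_0\|^2+\lambda_NJ(\hat f^G_{\lambda_N})\le C\big(\|g-f_0\|^2+\lambda_NJ(g)+u\big).$$
*The same holds for $\hat f^H_{\lambda_N}$, with $J_H$ in place of $J$ and $\mathbb R^n$ in place of $\mathcal G$.*

*Proof.* We use the theorem of Birman and Solomjak (1967): the functions $\int\phi_t\,d\pi(t)$, with $\pi$ of total variation at most one on $[0,1]$, have sup-norm metric entropy at most $Cs^{-1/(k+1)}$ at radius $s$.

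Consider the vectors of values of functions with $\|f\|\le r$ and $J(f)\le M$. Split each into its projections on $\mathcal P$ and on $\mathcal P^\perp$. This shows that their Euclidean metric entropy at radius $s\le r$ is at most
$$C\log(2r/s)+C(\sqrt n\,M/s)^{1/(k+1)}.$$
Let $W$ be the supremum of $\langle\epsilon,f\rangle$ over this set. Dudley's entropy bound gives
$$\mathbb EW\le Cr\big\{1+(\sqrt n\,M/r)^{1/(2k+2)}\big\}.$$

Take $r=\sqrt u$ and $M=AM_u$, with $A\ge1$. By Gaussian concentration, $W\le CA^{1/(2k+2)}u$ with probability at least $1-e^{-u}$. By homogeneity, $\langle\epsilon,f\rangle\le W(\|f\|/r+J(f)/M)$ for every $f$.

Now $u/M_u=\lambda_u\le\lambda_N$. Given $\kappa>0$, we can therefore choose $A$ so large that, on this event,
$$\langle\epsilon,f\rangle\le C_\kappa\sqrt u\,\|f\|+\kappa\lambda_NJ(f)\qquad\text{for all }f.\tag{A.5}$$
Writing $\hat f=\hat f^G_{\lambda_N}$, optimality gives
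$$\tfrac12\|\hat f-f_0\|^2+\lambda_NJ(\hat f)\le\tfrac12\|g-f_0\|^2+\lambda_NJ(g)+\langle\epsilon,\hat f-g\rangle.$$
Apply (A.5) with $\kappa=1/2$, use the triangle inequality for $\|\cdot\|$ and $J$, and rearrange. For trend filtering, Lemma 4(b) shows that (A.5) also holds with $J_H$, after adjusting $\kappa$, and the same argument applies. ∎

To obtain (4.2), take $N=n^{1/(2k+3)}$, so that $\lambda_N=N=\lambda^*$. Use $f_0$ itself as the comparison vector, for which $J_H\le1$ by Lemma 4(a), and integrate over $u$.

The second lemma shows that a small tuning parameter cannot avoid the variance.

**Lemma 7.** *Suppose there is an interval $I_0$ in which every subinterval of length $s\ge n^{-1/2}$ contains at least $c_0ns$ inputs. If $C\le N\le n^{1/4}$, then with probability at least $1-e^{-cN}$,*
$$\inf_{0\le\lambda\le\lambda_N}\|\hat f^G_\lambda-f_0\|^2\ge cN.$$
*Here $c,C$ depend on $k$, $c_0$ and the length of $I_0$.*

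*Proof.* Cut $I_0$ into $N'=\lfloor c'N\rfloor$ equal blocks, with $c'$ to be chosen. Cut each block into $2k+3$ cells of equal length $w$. For large $N$ we have $w/2\ge n^{-1/2}$, and each cell contains more than $k+1$ inputs, hence a knot.

In a given block, choose knots $t_0<\dots<t_{k+1}$ from the odd-numbered cells, and form the B-spline
$$B=\sum_{l=0}^{k+1}\Big(\prod_{l'\ne l}\frac{w}{t_{l'}-t_l}\Big)\phi_{t_l}\in\mathcal G.$$
It vanishes outside $(t_0,t_{k+1})$, and $J(B)\le k+2$. On the right half of the second cell only the term $l=0$ is present, so $B\ge cw^k$ there. Hence $\|B\|^2\ge cnw^{2k+1}$.

After normalization, the blocks give orthonormal vectors $b_1,\dots,b_{N'}$ in $\mathcal G$ with
$$\lambda_NJ(b_j)\le C(Nw)^{-k-1/2}\le1,$$
provided $c'$ is small enough.

The optimality conditions give $|\langle y-\hat f^G_\lambda,b_j\rangle|\le\lambda J(b_j)\le1$ for all $\lambda\le\lambda_N$. By Bessel's inequality,
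$$\|\hat f^G_\lambda-f_0\|^2\ge\sum_j\big(|\langle\epsilon,b_j\rangle|-1\big)_+^2\ge\#\{j:|\langle\epsilon,b_j\rangle|\ge2\}.$$
The count on the right is binomial and does not depend on $\lambda$. A Chernoff bound completes the proof. ∎

### A.6 Proofs of Theorem 1 and Corollary 1 (fixed inputs)

*Part (a).* The definition of $N$ gives $M_N\ge1$ and
$$n\delta^{2k}/M_N^2=n^2\delta^{2k}N^{-2k-3}\le N,\tag{A.6}$$
with equality when $\delta\ge\delta_n$. Lemma 2 with $M=M_N$ provides $g\in\mathcal G$ with $\|g-f_0\|^2+\lambda_NJ(g)\le CN$. By Lemma 6, for every $u\ge N$, with probability at least $1-e^{-u}$,
$$\|\hat f^G_{\lambda_N}-f_0\|^2+\lambda_NJ(\hat f^G_{\lambda_N})\le C_1u.\tag{A.7}$$
Here $C_1\ge1$ depends only on $k$. Integrating over $u$ proves (a).

*Part (b).* Take the inputs and the function of Lemma 3, with $M=C_1M_N$. This is not circular, since $C_1$ does not depend on the inputs.

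Adding the optimality inequalities for two tuning parameters shows that $J(\hat f^G_\lambda)$ is nonincreasing in $\lambda>0$. So (A.7) with $u=N$ gives, with probability at least $1-e^{-N}$,
$$J(\hat f^G_\lambda)\le C_1M_N\qquad\text{for all }\lambda\ge\lambda_N.$$
For all these $\lambda$, Lemma 3 and the equality in (A.6) give $\|\hat f^G_\lambda-f_0\|^2\ge cN$.

For $\lambda\le\lambda_N$, apply Lemma 7 with $I_0=[1/2,1]$, noting that $N\le n^{1/(k+2)}\le n^{1/4}$. ∎

*The corollary.* If $\delta=O(\delta_n)$, then $n\delta^{2k}=O(n^{1/(2k+3)})$. Lemma 2 with $M=1$ and Lemma 6 then bound the risk of $\hat f^G_{\lambda^*}$ at the minimax rate. Combining this with (4.2) gives the first claim.

If $\delta/\delta_n\to\infty$, then $N/n^{1/(2k+3)}\to\infty$. The second claim follows from part (b), (4.2) and the triangle inequality. ∎

### A.7 Proof of Theorem 2 (random inputs)

Constants may now depend on the density. Let $S=[0,a]\cup[b,1]$, and put
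$$w=(N/n)^{1/(2m+1)},\qquad\tau=n^{-(k+1)/(k+2)}.$$
From $N=n^{1-\gamma_k}$, $m+d=k$ and $2m+1\ge k+1$, direct calculation gives
$$nw^{2m+1}=N,\qquad w^{-d}=M_N,\qquad N\le n^{1/(k+2)},\qquad n\tau^2M_N^2\le N.\tag{A.8}$$
Also $w\to0$, $w\ge n^{-1/3}$ and $\tau\le n^{-3/4}$.

Apply a Chernoff bound and a union bound over a grid of mesh of order $\tau$. With probability tending to one, every interval in $S$ of length $s\ge\tau$ then contains between $cns$ and $Cns$ inputs. We condition on inputs with this property. In particular, for large $n$, every point of $S$ is within $\tau$ of a knot.

*Upper bound.* Since $\mathcal P\subset\mathcal G$, when approximating $f_0$ we may take $p=0$ in (1.1). Then $|f_0^{(l)}|\le C$ for $l\le k$.

Let $q$ be the polynomial of degree at most $2m-1\le k$ that matches the derivatives of $f_0$ of orders $0,\dots,m-1$ at both $a$ and $b$. Its coefficients are bounded by $C$. Define $f_1=q$ on $[a,b]$. On the component of $S$ with endpoint $z\in\{a,b\}$, define
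$$f_1(x)=f_0(x)+\big\{1-\chi(|x-z|/w)\big\}\sum_{l=m}^{k-1}\frac{(q-f_0)^{(l)}(z)}{l!}(x-z)^l,$$
with $\chi$ as in Appendix A.4.

Then $f_1\in C^{k-1}$, and the jumps of $f_1^{(k)}$ at $a$ and $b$ are bounded. The added terms are supported on intervals of length $w$. They are at most $Cw^m$ in absolute value, and their $(k+1)$st derivatives are at most $Cw^{m-k-1}$. Hence
$$J(f_1)\le Cw^{-d},\qquad\|f_1-f_0\|^2\le Cnw^{2m+1}.$$

The measure representing $f_1$ in (1.1) is supported on $S$. Move its mass at each point to the nearest knot. This gives $g\in\mathcal G$ with $J(g)\le J(f_1)$ and $|g-f_1|\le k\tau J(f_1)$ on $[0,1]$. By (A.8),
$$\|g-f_0\|^2+\lambda_NJ(g)\le CN.$$
Lemma 6 now proves the upper bound. On the same event, monotonicity gives
$$J(\hat f^G_\lambda)\le CM_N=Cw^{-d}\qquad\text{for all }\lambda\ge\lambda_N.\tag{A.9}$$

*Lower bound.* Let $\Lambda(f)$ be the integral in (4.3), with $f$ in place of $f_0$. There are no knots in $(a,b)$, so $\Lambda$ vanishes on $\mathcal G$.

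The weight $(t-a)^d(b-t)^d$ has degree at most $k$, and it vanishes to order $d\ge1$ at both ends. Integration by parts therefore expresses $\Lambda(f)$ as a fixed linear combination of $f^{(l)}(a)$ and $f^{(l)}(b)$, with $l\le k-d=m\le k-1$.

For $\lambda\ge\lambda_N$, let $e=f_0-\hat f^G_\lambda$. Then $\Lambda(e)=\Lambda(f_0)$, and $J(e)\le Cw^{-d}$ by (A.9). Fix a constant $\zeta\in(0,1)$, and apply Lemma 5 to $[a-\zeta w,a]$ and $[b,b+\zeta w]$. For large $n$ we may take $n_I\ge cn\zeta w$, so
$$|\Lambda(f_0)|\le C(\zeta w)^{-m}\Big(\frac{\|e\|}{\sqrt{n\zeta w}}+(\zeta w)^kw^{-d}\Big)=C\zeta^{-m-1/2}\frac{\|e\|}{\sqrt N}+C\zeta^d.$$
The constant $C$ does not depend on $\zeta$. Choose $\zeta$ so that $C\zeta^d\le|\Lambda(f_0)|/2$. Then $\|e\|^2\ge cN$ for all $\lambda\ge\lambda_N$.

Lemma 7 with $I_0=[0,a]$ covers $\lambda\le\lambda_N$. ∎

## Appendix B. The higher order KS test

### B.1 Proof of Theorem 3(a) (consistency)

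Let $S$ be the support of $P+Q$, let $s_0=\inf S\ge-\infty$, and put
$$F(t)=\int\phi_t\,d(P-Q).$$
In the sense of distributions, $F^{(k+1)}=(-1)^{k+1}k!\,(P-Q)$. If $F$ vanished on $(s_0,\infty)$, then $P$ and $Q$ would agree there, and so everywhere, since both have mass one. Hence
$$F(t)\ne0\quad\text{for some }t>s_0.\tag{B.1}$$
Almost surely, $\hat\nu(\phi_t)\to F(t)$ locally uniformly in $t$. This follows from the strong law, because each sample average is monotone in $t$ and has a continuous limit.

*The statistic $\mathrm{KS}_H$.* Suppose that there are no ties and $t>z_{k+1}$. Then $\phi_t$ vanishes at $z_1,\dots,z_{k+1}$, so its first $k+1$ falling factorial coefficients are zero. The others have $\ell_1$ norm at most one by Lemma 4(a), whose proof does not use that the inputs lie in $[0,1]$. Thus
$$\mathrm{KS}_H\ge|\hat\nu(\phi_t)|\qquad\text{for }t>z_{k+1}.$$
Both sides are continuous in the observations, so this also holds with ties. For the point $t$ in (B.1), almost surely $z_{k+1}<t$ for all large $n$. This proves the claim.

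*The statistic $\mathrm{KS}_G$ for $k\le2$.* Almost surely, any given neighborhood of a point of $S$ eventually contains more than $k+1$ observations, and hence a knot. It is therefore enough to show that $F$ does not vanish identically on $S$.

Suppose that it does. Since $F=0$ to the right of $S$, we contradict (B.1) if we show that $F=0$ on every bounded gap of $S$. For $k=1$, $F$ is linear on each gap and zero at both ends, so it vanishes there.

For $k=2$, let $V=FF''-(F')^2/2$, with $F''$ taken right-continuous. Then $dV=F\,dF''=0$, because $dF''$ is supported on $S$. Also $V(t)\to0$ as $t\to\infty$, so $V\equiv0$. It follows that $F'=0$ on $S$. On each gap, $F$ is then a quadratic with a double zero at each end, so it vanishes. ∎

### B.2 Proof of Theorem 3(b) (the counterexample)

For $|z|<1$,
$$\sum_{j\ge1}j^kz^j=\frac{zA_k(z)}{(1-z)^{k+1}},$$
where $A_k$ is the Eulerian polynomial of degree $k-1$. Its roots are simple and negative, and the set of roots is closed under $z\mapsto1/z$ (Frobenius, 1910; Schoenberg, 1973). For $k\ge3$ there are at least two roots, so one lies in $(-1,0)$. This proves (5.1). For $k=3$, $A_3(z)=1+4z+z^2$.

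The masses that $P^*$ and $Q^*$ give to the positive integers are $2\rho^2/(1+\rho)$ and $2\rho/(1+\rho)$. Both are less than one, so the distributions are well defined. They satisfy
$$\frac{P^*+Q^*}2=R,\qquad P^*(i)-Q^*(i)=2(1-\rho)(-\rho)^i\quad(i\ge1).$$
By (5.1), for every integer $t\ge0$,
$$\int\phi_t\,d(P^*-Q^*)=2(1-\rho)(-\rho)^t\sum_{j\ge1}j^k(-\rho)^j=0.$$

Let $\Phi(x)=(\phi_0(x),\phi_1(x),\dots)\in\ell_2$. For integers $x\ge0$ we have $\|\Phi(x)\|_{\ell_2}^2\le x^{2k+1}$, so $\Phi$ is square integrable under all three distributions. It has the same mean under $P^*$, $Q^*$ and $R$, and therefore
$$\operatorname{Cov}_{P^*}\Phi+\operatorname{Cov}_{Q^*}\Phi=2\operatorname{Cov}_R\Phi.$$
By the central limit theorem in $\ell_2$, the vector $\sqrt n\,\hat\nu(\Phi)$ converges to the same centered Gaussian vector $Z$ under $(P^*,Q^*)$ and under $(R,R)$.

In both cases $T$ consists of nonnegative integers. For each fixed $L$, it contains $0,\dots,L$ with probability tending to one. On that event,
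$$\max_{t\in\{0,\dots,L\}}|\hat\nu(\phi_t)|\le\mathrm{KS}_G\le\sup_{t\in\{0,1,\dots\}}|\hat\nu(\phi_t)|.$$
Letting $n\to\infty$ and then $L\to\infty$ shows that $\sqrt n\,\mathrm{KS}_G$ converges in distribution to $\sup_t|Z_t|$ in both cases.

Under $(P^*,Q^*)$, part (a) gives $\sqrt n\,\mathrm{KS}_H\to\infty$. Under $(R,R)$, we have $0\le h_j(x)\le x^k$ for $j\ge k+2$ and $x\ge0$. Consequently
$$\mathbb E\,\mathrm{KS}_H\le\sum_{i\ge1}i^k\,\mathbb E\big|\hat\nu(1_{\{i\}})\big|\le\sqrt{2/n}\,\sum_{i\ge1}i^k\sqrt{R(i)}=O(n^{-1/2}).\qquad∎$$
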